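\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfs}{\bm{s}}
\newcommand{\bft}{\bm{t}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}
\newcommand{\bfzeta}{\bm{\zeta}}

\allowdisplaybreaks[4]
\begin{document}
\title[Doubly Stochastic Matrices Acting on $D$-Norms]{Lower Bounds for the
Action of Doubly Stochastic Matrices on $D$-Norms}
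\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doubly stochastic $d\times d$-matrices act on $D$-norms by multiplication of
their normalized generators. Aulbach, Falk and Zott bounded the Wasserstein
distance between the images of a $D$-norm under two matrices by the entrywise
$L_1$-distance of the matrices. We show first that, for every pair of
matrices, a suitable $D$-norm attains this bound up to a factor of order
$(\log\log d)^3$. Secondly, the argument applies to any two integrable random
variables in an $r$-dimensional normed space. Up to a factor of order
$(\log 5r)^3$, their $L_1$-distance is the Wasserstein distance between the
distributions of their conditional expectations, given a suitable randomized
observation. Finally, we fix the $D$-norm before the matrices. Every such
$D$-norm loses a factor of order at least $d$ for some pair, and we construct
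one that loses a factor of order at most $d\log d$ for all pairs.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $d\ge2$. A random variable (rv) $\bfZ=(Z_1,\dots,Z_d)$ whose components
are nonnegative and have mean one generates the \emph{$D$-norm}
\[
\norm{\bfx}_D=E\Bigl(\max_{1\le i\le d}\abs{x_i}Z_i\Bigr),\qquad\bfx\in\R^d.
\]
Via $G(\bfx)=\exp(-\norm{\bfx}_D)$, $\bfx\le\bfzero$, these norms parametrize
the max-stable distribution functions (df) with standard negative exponential
margins. Every $D$-norm can be generated by a rv with values in the simplex
$S_d=\set{\bfx\ge\bfzero:\norm{\bfx}_1=d}$, and this rv is unique in
distribution; see \citet[Lemma 2.1]{afz15}. In what follows a \emph{generator}
is always a rv on $S_d$ with mean $\bfone=(1,\dots,1)^\intercal$.
Inequalities between vectors are componentwise, and $\bfe_1,\dots,\bfe_d$ are
the unit vectors.

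For rv $U,V$ in a normed space, let $d_W(U,V)$ be the Wasserstein distance
between their distributions, i.e., the infimum of $E\norm{U'-V'}$ over all
couplings. On $\R^d$ we use the norm $\norm\cdot_1$. \citet{afz15} define the
distance of two $D$-norms as the distance $d_W$ of their generators. If $M$ is
a doubly stochastic matrix, then $M\bfZ$ is again a generator. This operation
describes the effect of linear mixing on extremes: if $\bfZ/d$ follows the
angular distribution of a nonnegative regularly varying vector, then $M\bfZ/d$
follows that of its image under $M$. With $\norm{M}_1$ denoting the sum of the
absolute values of all entries, their Lemma 3.1 reads as follows.

\begin{theorem}[Aulbach, Falk, Zott]\label{thm:afz}
All doubly stochastic matrices $M_1,M_2$ and generators
$\bfZ^{(1)},\bfZ^{(2)}$ satisfy
\[
d_W\bigl(M_1\bfZ^{(1)},M_2\bfZ^{(2)}\bigr)\le\norm{M_1-M_2}_1
+d\,d_W\bigl(\bfZ^{(1)},\bfZ^{(2)}\bigr).
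\]
\end{theorem}

We ask how far this bound can be improved. The second term is easily settled.
The Lipschitz constant of $\bfZ\mapsto M\bfZ$ is the coefficient
$\max_{j,k}\norm{M(\bfe_j-\bfe_k)}_1/2\le1$ of \citet{dob56}. Indeed, a
difference $\bfx$ of two points in $S_d$ is a nonnegative combination of
vectors $\bfe_j-\bfe_k$ with total weight $\norm{\bfx}_1/2$, and equality holds
for the generators $\bfone$ and $\bfone\pm(\bfe_j-\bfe_k)$ with a random sign.

The first term is the subject of this paper. Put
\[
R(M_1,M_2;\bfZ):=\frac{d_W(M_1\bfZ,M_2\bfZ)}{\norm{M_1-M_2}_1}\in[0,1],
\qquad M_1\ne M_2.
\]
\citet{afz15} observed that $R=1$ for the unit matrix, the matrix $M_0$ with
constant entry $1/d$ and the generator of $\norm\cdot_1$. For other pairs the
difficulty is that $d_W$ sees only distributions. If $M_2$ arises from $M_1$ by
permuting columns, for instance, then $R=0$ for every exchangeable generator.
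We prove
\begin{align}
\frac{c}{(\log\log 11d)^3}&\le\inf_{M_1\ne M_2}\ \sup_{\bfZ}\ R(M_1,M_2;\bfZ)
\le1,\label{eqn:main1}\\
\frac{c}{d\log d}&\le\sup_{\bfZ}\ \inf_{M_1\ne M_2}R(M_1,M_2;\bfZ)
\le\frac Kd.\label{eqn:main2}
\end{align}
Here and below $c$ and $K$ are positive absolute constants, which may change
from one statement to the next. We do not optimize them, and the values of $c$
that we obtain are very small. Our main result is \eqref{eqn:main1}: there is
no pair of matrices for which the first term in Theorem \ref{thm:afz} can be
lowered by more than a factor of order $(\log\log d)^3$.

Wasserstein distances between generators have recently been used by
\citet{hash25} to bound distances between max-stable df, and by \citet{grs26}
to cluster dependence structures. We are not aware of earlier lower bounds for
$R$ that hold for all pairs. The closest tools come from metric embeddings,
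where one looks for a Lipschitz function that separates given pairs of points,
here corresponding columns of $M_1$ and $M_2$. The embedding of \citet{bour85}
does this at a loss of order $\log d$. For pairs at a common distance in $L_1$,
the method of \citet{arv09} reduces the loss to $\sqrt{\log d}$; see
\citet{cnr24} for its strongest form. Example \ref{exam:cube} shows that this
route cannot go beyond $\sqrt{\log d}$. We get further by first replacing the
columns with random convex combinations of columns.

The lower bound in \eqref{eqn:main2} is related to unlabeled sensing, where a
vector is to be recovered from an unordered list of linear measurements.
\citet{uhv18} proved uniqueness for $2d$ random measurements, and \citet{hss17}
studied noisy measurements. Here the measurement vectors must form a generator,
and we need a uniform stability bound in $L_1$. Distortion bounds for the
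different problem of embedding unordered point sets are given by \citet{dym25}.

In Section \ref{sec:pair} we establish \eqref{eqn:main1}, for linear maps into
an arbitrary normed space. Section \ref{sec:cond} translates this result into a
statement about conditional expectations. The two bounds in \eqref{eqn:main2}
are derived in Section \ref{sec:single}.

\section{Sharpness for a Given Pair of Matrices}\label{sec:pair}

Let $(\X,\norm\cdot)$ be a real normed space, and let $A\ne B$ be linear maps
from $\R^d$ to $\X$ with $A\bfone=B\bfone$. Put
\[
\Delta:=A-B,\qquad\norm\Delta_1:=\sum_{j=1}^d\norm{\Delta\bfe_j},\qquad
\rho:=\sup_{\bfZ}d_W(A\bfZ,B\bfZ),
\]
where $\bfZ$ runs through the generators with finitely many values. Two doubly
stochastic matrices fit into this setting with $\X=(\R^d,\norm\cdot_1)$. The
first lemma allows us to replace the condition $E(\bfZ)=\bfone$ by an
inequality.

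\begin{lemma}\label{lem:packing}
\begin{enumerate}
\item[(i)] If $\bfzero\le\bfy\le\bfone$, then $\norm{\Delta\bfy}\le3\rho/2$.
\item[(ii)] Let $\bfz_1,\dots,\bfz_N\in S_d$, $p_1,\dots,p_N\ge0$ and $t>0$
satisfy $\sum_ip_i\bfz_i\le t\bfone$. Then every $1$-Lipschitz function
$g:\X\to\R$ satisfies
\[
\sum_{i=1}^Np_i\bigl(g(A\bfz_i)-g(B\bfz_i)\bigr)\le\frac52\,t\rho.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As $\Delta\bfone=0$, we may replace $\bfy$ by $\bfone-\bfy$ and assume
$p:=\norm{\bfy}_1/d\in(0,1/2]$. Put $\bfz=\bfy/p$, $q=p/2$ and
$\lambda=q/(1-q)\le1/3$. Let $\bfZ$ equal $\bfz$ with probability $q$, and
$(\bfone-q\bfz)/(1-q)=\bfone-\lambda(\bfz-\bfone)$ otherwise. This is a
generator. Write $a=A(\bfz-\bfone)$ and $b=B(\bfz-\bfone)$. Up to a common
shift, $A\bfZ$ takes the values $a,-\lambda a$, and $B\bfZ$ takes the values
$b,-\lambda b$. A coupling puts some mass $w\in[0,q]$ on each of
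$(a,-\lambda b)$ and $(-\lambda a,b)$. Since
$\norm{a+\lambda b}+\norm{b+\lambda a}\ge(1-\lambda)\norm{a-b}$, its cost is at
least
\[
\bigl(q-w+w(1-\lambda)+(1-q-w)\lambda\bigr)\norm{a-b}
=2(q-w\lambda)\norm{\Delta\bfz}\ge\frac43q\norm{\Delta\bfz}
=\frac23\norm{\Delta\bfy}.
\]

(ii) We may assume $t=1$. Put $\bfy=\bfone-\sum_ip_i\bfz_i$ and
$p_0=\norm{\bfy}_1/d=1-\sum_ip_i$. Let $\bfZ$ equal $\bfz_i$ with probability
$p_i$ and, if $p_0>0$, equal $\bfy/p_0$ with probability $p_0$. Then $\bfZ$ is a
generator, and
\[
\rho\ge E\bigl(g(A\bfZ)-g(B\bfZ)\bigr)
\ge\sum_{i=1}^Np_i\bigl(g(A\bfz_i)-g(B\bfz_i)\bigr)-\norm{\Delta\bfy}.
\]
Now apply (i).
\end{proof}

In the next two lemmas we assume $\norm\Delta_1=1$. For
$C\subset\set{1,\dots,d}$ with indicator vector $\bfone_C$, put
$x_C=\norm{\Delta\bfone_C}$ and, if $x_C>0$, $u_C=\Delta\bfone_C/x_C$. The cells
$C$ of any partition of $\set{1,\dots,d}$ satisfy $\sum_Cx_C\le1$. We call the
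partition \emph{$\tau$-spread} if $\sum_Cx_C\ge1/11$ and
\begin{equation}\label{eqn:spread}
\sum_{C:\ 0<x_C\le x,\ \norm{u_C-v}\le\tau}x_C\le2x^{19/20},
\qquad v\in\X,\ 0<x\le1.
\end{equation}
Thus only few light cells may point in nearly the same direction. We find such
a partition by maximizing a functional that slightly favors heavy cells. The
doubly logarithmic trade-off is reminiscent of the region growing argument of
\citet{sey95}.

\begin{lemma}\label{lem:merge}
Let $r$ be the rank of $\Delta$, $n=\min(d,5^r)$ and $L=\log\log11n$. There is
a $\tau$-spread partition with $\tau=1/(40L)$.
\end{lemma}

\begin{proof}
Note that $L>1$. Put $\psi(x)=x(\log(e/x))^{-1/L}$ for $0<x\le1$ and
$\psi(0)=0$, and choose a partition that maximizes $\sum_C\psi(x_C)$.

There is a partition with at most $n$ cells and $\sum_Cx_C\ge1/2$. If $n=d$,
take singletons. Otherwise cover the unit sphere of the range of $\Delta$ by
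$5^r$ balls of radius $1/2$ with centers on the sphere, and group the indices
$j$ according to the direction of $\Delta\bfe_j$. In this partition the cells
with $x_C\ge1/(4n)$ contribute at least $1/4$ to $\sum_Cx_C$, and they satisfy
$\psi(x_C)\ge x_C(\log11n)^{-1/L}=x_C/e$. As $\psi(x)\le x$, the maximizing
partition has $\sum_Cx_C\ge1/(4e)>1/11$.

Let $y>0$ be the sum in \eqref{eqn:spread}, and merge the cells occurring in it
into one cell $C'$. Their directions are within $2\tau$ of one another, so
$x':=x_{C'}\ge(1-2\tau)y$. By maximality,
\[
(1-2\tau)\,y\,(\log(e/x'))^{-1/L}\le\psi(x')\le y\,(\log(e/x))^{-1/L}.
\]
Bernoulli's inequality now gives
\[
\log(e/x')\ge(1-2\tau)^L\log(e/x)\ge\frac{19}{20}\log(e/x).
\]
Hence $y\le x'/(1-2\tau)\le(20/19)e^{1/20}x^{19/20}\le2x^{19/20}$.
\end{proof}

The following lemma is the core of the proof. Suppose for a moment that there
are $N$ cells of equal weight. Mixing three of them with geometrically
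decreasing coefficients gives nearly $N^3$ well separated values of
$\Delta\bfz=A\bfz-B\bfz$. Hence $A\bfz$ or $B\bfz$ must be spread over many more
than $N$ places. On the other hand, about $N$ random mixtures suffice to use up
the mean $\bfone$. Most of these mixtures are therefore isolated on one side.

\begin{lemma}\label{lem:core}
If there is a $\tau$-spread partition with $0<\tau\le1/40$, then
$\rho\ge c\tau^3$.
\end{lemma}

\begin{proof}
\emph{Step 1: Classes of cells.} Put $t_s=t_0^{(5/4)^s}$, $s\ge0$, where the
absolute constant $t_0\in(0,1)$ is so small that
\begin{equation}\label{eqn:t0}
\sum_{s\ge0}t_s^{1/30}\le\frac1{100}.
\end{equation}
If some cell has $x_C>t_0$, then $\rho\ge2t_0/3$ by Lemma \ref{lem:packing}(i).
We therefore assume $x_C\le t_0$ for all cells.

Put $\kappa=1/100$ and discard the cells with $x_C<\kappa\abs C/d$. This lowers
$\sum_Cx_C$ by at most $1/100$. For each remaining cell put
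\[
\bfzeta_C:=\frac\kappa{x_C}\bfone_C+\Bigl(1-\frac{\kappa\abs C}{d\,x_C}\Bigr)
\bfone\in S_d.
\]
Then
\begin{equation}\label{eqn:zeta}
\Delta\bfzeta_C=\kappa u_C,\qquad\sum_Cx_C\bfzeta_C\le(1+\kappa)\bfone.
\end{equation}
Let class $s$ consist of the remaining cells with $t_{s+1}<x_C\le t_s$, and let
$\sigma_s$ be the sum of their $x_C$. Discard the classes with
$\sigma_s<t_s^{1/20}$. By \eqref{eqn:t0}, the finitely many classes that are
left satisfy $\sum_s\sigma_s\ge1/11-2/100>0.07$.

\emph{Step 2: Random mixtures.} Fix one of these classes $s$. Draw
$C_1,C_2,C_3$ independently from it, each cell $C$ with probability
$x_C/\sigma_s$. By \eqref{eqn:spread},
\begin{equation}\label{eqn:ball}
P\bigl(\norm{u_{C_1}-v}\le\tau\bigr)\le2t_s^{9/10},\qquad v\in\X.
\end{equation}
Put $\theta=\tau/3$, $\kappa'=\kappa/(1+\theta+\theta^2)$,
$\delta=\kappa'\theta^3/4$ and
\[
\bfz:=\frac{\bfzeta_{C_1}+\theta\bfzeta_{C_2}+\theta^2\bfzeta_{C_3}}
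{1+\theta+\theta^2}\in S_d.
\]
We have $\Delta\bfz=\kappa'(u_{C_1}+\theta u_{C_2}+\theta^2u_{C_3})$ and, thus,
$\norm{\Delta\bfz}\ge\kappa'/2>\delta$. If
$\norm{\Delta\bfz-\kappa'v}\le4\delta$, then each of
\[
\norm{u_{C_1}-v},\qquad\norm{u_{C_2}-\frac{v-u_{C_1}}\theta},\qquad
\norm{u_{C_3}-\frac{v-u_{C_1}-\theta u_{C_2}}{\theta^2}}
\]
is at most $3\theta=\tau$. Applying \eqref{eqn:ball} conditionally three times,
we obtain
\begin{equation}\label{eqn:ball3}
P\bigl(\norm{\Delta\bfz-v}\le4\delta\bigr)\le8t_s^{27/10},\qquad v\in\X.
\end{equation}

\emph{Step 3: One side is sparse.} Put $\beta_s=t_s^{4/3}$. Call a value
$\bfz_0$ of $\bfz$ \emph{$A$-sparse} if
$P(\norm{A\bfz-A\bfz_0}\le2\delta)\le\beta_s$, and define \emph{$B$-sparse} in
the same way. Let $\bfz',\bfz''$ be independent copies of $\bfz$. Conditioning
first on $\bfz$ and then on $(\bfz',\bfz'')$, we obtain from \eqref{eqn:ball3}
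\begin{align*}
&\beta_s^2\,P(\bfz\text{ is neither $A$-sparse nor $B$-sparse})\\
&\qquad\le P\bigl(\norm{A\bfz-A\bfz'}\le2\delta,\
\norm{B\bfz-B\bfz''}\le2\delta\bigr)\\
&\qquad\le P\bigl(\norm{\Delta\bfz-(A\bfz'-B\bfz'')}\le4\delta\bigr)
\le8t_s^{27/10}.
\end{align*}
The probability in the first line is therefore at most $8t_s^{1/30}\le0.08$.
So one of the two kinds of sparseness has probability at least $0.46$.
Exchanging $A$ and $B$ if necessary, we find a set $\mathcal S$ of classes with
$\sum_{s\in\mathcal S}\sigma_s\ge0.035$, in each of which $\bfz$ is $A$-sparse
with probability at least $0.46$. Moreover,
\begin{equation}\label{eqn:sparse}
P\bigl(\bfz\text{ is $A$-sparse},\ \norm{A\bfz-v}\le\delta\bigr)\le\beta_s,
\qquad v\in\X.
\end{equation}
Indeed, if some value $\bfz_0$ belongs to this event, then the event implies
$\norm{A\bfz-A\bfz_0}\le2\delta$.

\emph{Step 4: Sampling.} For each $s\in\mathcal S$ draw
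$N_s=\lceil\sigma_s/t_{s+1}\rceil\le2t_s^{-5/4}$ mixtures from class $s$, and
give each of them the weight $\sigma_s/N_s\le t_{s+1}$. All draws are
independent. Denote the mixtures by $\bfz_i$ and their weights by $p_i$, so that
$\sum_ip_i\ge0.035$. Sparseness of $\bfz_i$ refers to its own class. Define the
$1$-Lipschitz function
\[
g(v):=\max\Bigl(0,\ \max_{i:\ \bfz_i\text{ is $A$-sparse}}
\bigl(\delta-\norm{v-A\bfz_i}\bigr)\Bigr),\qquad v\in\X.
\]
If $\bfz_i$ is $A$-sparse, then $g(A\bfz_i)=\delta$. As
$\norm{A\bfz_i-B\bfz_i}>\delta$ and the other mixtures are independent of
$\bfz_i$, \eqref{eqn:sparse} and \eqref{eqn:t0} yield
\[
P\bigl(g(B\bfz_i)>0\bigr)\le\sum_{s\in\mathcal S}N_s\beta_s
\le2\sum_{s\ge0}t_s^{1/12}\le0.02.
\]

Suppose that the cell $C$ of class $s$ occurs $n_C$ times among the $3N_s$ cells
drawn from this class. We define its \emph{load} as
$\ell_C=n_C\sigma_s/(N_sx_C)$. Given that one specified draw equals $C$, the
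expectation of $\ell_C$ is at most
\[
\Bigl(1+3N_s\frac{x_C}{\sigma_s}\Bigr)\frac{\sigma_s}{N_sx_C}
\le\frac{t_{s+1}}{x_C}+3\le4.
\]
By Markov's inequality, the probability that one of the three cells of $\bfz_i$
has a load above $100$ is at most $0.12$.

Call $i$ \emph{good} if $\bfz_i$ is $A$-sparse, $g(B\bfz_i)=0$, and its three
cells have loads at most $100$. Each $i$ is good with probability at least
$0.46-0.02-0.12=0.32$. Hence there is a realization with
$\sum_{i\text{ good}}p_i\ge0.01$. By \eqref{eqn:zeta},
\[
\sum_{i\text{ good}}p_i\bfz_i\le\sum_{C:\ \ell_C\le100}\ell_Cx_C\bfzeta_C
\le101\cdot\bfone.
\]
Lemma \ref{lem:packing}(ii), applied to the good indices, gives
$0.01\,\delta\le(5/2)\cdot101\,\rho$. Since $\delta$ is at least an absolute
constant times $\tau^3$, the proof is complete.
\end{proof}

Both $\rho$ and $\norm\Delta_1$ are homogeneous in $(A,B)$. Lemmas
\ref{lem:merge} and \ref{lem:core} therefore imply our main result, which
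contains \eqref{eqn:main1}.

\begin{theorem}\label{thm:main}
Let $A\ne B$ be linear maps from $\R^d$ to a normed space with
$A\bfone=B\bfone$. Let $r$ be the rank of $A-B$ and $n=\min(d,5^r)$. There is a
generator $\bfZ$ with finitely many values such that
\[
d_W(A\bfZ,B\bfZ)\ge\frac{c}{(\log\log11n)^3}\,\norm{A-B}_1.
\]
In particular, this holds for any two distinct doubly stochastic matrices.
\end{theorem}

The next example shows that the mixing of columns is essential.

\begin{exam}\label{exam:cube}
Let $d=2^k$ and index the columns by $\omega\in\set{-1,1}^k$. Put
$\iota(\omega)=(\omega_1,-\omega_1,\dots,\omega_k,-\omega_k,0,\dots,0)^\intercal
\in\R^d$, and let $M_\pm$ have the columns $(\bfone\pm\iota(\omega))/d$. These
matrices are doubly stochastic, and $\norm{M_+-M_-}_1=4k$.

Suppose that all values of $\bfZ$, with at most one exception, are vertices
$d\bfe_\omega$ of $S_d$. Their probabilities satisfy $p_\omega\le1/d$. If $g$ is
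$1$-Lipschitz, then $h(\omega)=g(\bfone+\iota(\omega))-g(\bfone-\iota(\omega))$
is odd and changes by at most $8$ when one sign is flipped. By the Efron--Stein
inequality, $\sum_\omega p_\omega\abs{h(\omega)}\le4\sqrt k$. The exceptional
value contributes to $E(g(M_+\bfZ)-g(M_-\bfZ))$ at most
\[
4\,\Bigl\Vert\sum_\omega p_\omega\omega\Bigr\Vert_1
\le\max_{\omega'\in\set{-1,1}^k}\frac4d\sum_\omega
\abs{\langle\omega',\omega\rangle}\le4\sqrt k.
\]
Kantorovich duality gives $R(M_+,M_-;\bfZ)\le2/\sqrt{\log_2d}$ for all such
generators.

On the other hand, after normalization the singletons have $x_C=1/d$ and the
directions $\iota(\omega)/(2k)$. A Hamming ball of radius $k/200$ contains at
most $d^{1/20}$ points, so this partition is $(1/200)$-spread. Lemma
\ref{lem:core} provides a generator with $R(M_+,M_-;\bfZ)\ge c$, uniformly in
$d$.
\end{exam}

\section{Conditional Expectations}\label{sec:cond}

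The distribution of $\bfZ/d$ is a distribution of posteriors whose mean is the
uniform prior. It can therefore be produced by an observation; this is the
splitting lemma of \citet{am95}. Theorem \ref{thm:main} then becomes a converse
to the elementary bound
\[
d_W\bigl(E(U\mid S),E(V\mid S)\bigr)\le E\norm{U-V}.
\]
Note that $U$ and $V$ may have the same distribution.

\begin{cor}\label{cor:cond}
Let $U,V$ be integrable rv on a common probability space, with values in a
normed space of dimension $r\ge1$. On an extension of this probability space
there is a rv $S$ with finitely many values such that
\[
d_W\bigl(E(U\mid S),E(V\mid S)\bigr)\ge\frac c{(\log5r)^3}\,E\norm{U-V}.
\]
\end{cor}

\begin{proof}
Let $\rho^*$ be the supremum of the left-hand side over $S$, and put $v=E(U-V)$.
A constant $S$ shows that $\norm v\le\rho^*$. Replacing $V$ by $V+v$ therefore
at most doubles $\rho^*$, and it changes $E\norm{U-V}$ by at most $\rho^*$. So
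we may assume $E(U)=E(V)$, and also $E\norm{U-V}>0$.

On an atomless extension, approximate $U-V$ in $L_1$ by a simple rv whose level
sets have rational probabilities, and split these sets into parts of equal
probability. This gives $d\ge2$ and a rv $J$, uniformly distributed on
$\set{1,\dots,d}$, with $E\norm{E(U-V\mid J)}\ge E\norm{U-V}/2$. Define
$A\bfe_j=E(U\mid J=j)/d$ and $B\bfe_j=E(V\mid J=j)/d$. Then $A\bfone=B\bfone$
and $\norm{A-B}_1=E\norm{E(U-V\mid J)}$.

Let the generator $\bfZ$ from Theorem \ref{thm:main} take the values $\bfz_i$
with probabilities $p_i>0$. Given $(U,V,J)$, let $S=i$ with probability
$p_iz_{i,J}$. These probabilities sum to one because $E(\bfZ)=\bfone$. We have
$P(S=i)=p_i$, $E(U\mid S=i)=A\bfz_i$ and $E(V\mid S=i)=B\bfz_i$. The assertion
follows from $\log\log(11\cdot5^r)\le\log5r$.
\end{proof}

\section{A Single $D$-Norm for All Pairs of Matrices}\label{sec:single}

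The generator in Theorem \ref{thm:main} depends on the two matrices. A counting
argument shows that this cannot be avoided.

\begin{prop}\label{prop:upper}
For every generator $\bfZ$ there are doubly stochastic matrices $M_1\ne M_2$
with $R(M_1,M_2;\bfZ)\le K/d$.
\end{prop}

\begin{proof}
As $R\le1$, we may assume $d\ge8$. Put $h=\lfloor d/2\rfloor$ and
$n=\lfloor h/4\rfloor$. For $\omega\in\set{-1,1}^h$ let $\bfs_\omega\in\R^d$ be
the vector $(\omega,-\omega)$, followed by a zero if $d$ is odd. The matrix
$M_\omega=M_0+(\bfe_1-\bfe_2)\bfs_\omega^\intercal/d$ is doubly stochastic, and
\[
M_\omega\bfZ=\bfone+\xi_\omega(\bfe_1-\bfe_2),\qquad
\xi_\omega:=\langle\bfs_\omega,\bfZ\rangle/d\in[-1,1].
\]
If $\omega$ and $\omega'$ differ in $H$ places, then
$\norm{M_\omega-M_{\omega'}}_1=8H/d$.

Let $F_\omega$ be the df of $\xi_\omega$. Attach to $\omega$ the integers
$k_i=\lfloor nF_\omega(-1+2i/n)\rfloor$, $0\le i\le n$, which are nondecreasing
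with $k_n=n$. There are at most $\binom{2n}n\le2^{h/2}$ such sequences, so at
least $2^{h/2}$ vectors $\omega$ share one of them. A Hamming ball of radius
$h/10$ has at most $2^{0.47h}$ points. Hence two of these vectors,
$\omega$ and $\omega'$, differ in more than $h/10$ places. They satisfy
\[
d_W(\xi_\omega,\xi_{\omega'})=\int_{-1}^1\abs{F_\omega-F_{\omega'}}
\le\frac2n\sum_{i=0}^{n-1}\frac{k_{i+1}-k_i+1}n\le\frac4n.
\]
Consequently $R(M_\omega,M_{\omega'};\bfZ)\le10d/(nh)\le K/d$.
\end{proof}

To come close to this bound, we place $m$ points on each of the segments that
join $\bfone$ to the vertices of $S_d$. Their positions will serve as a
signature of the vertex. For $\alpha=(j,k)$ write $j(\alpha)=j$. Given numbers
$\lambda_\alpha$, vectors $\bfs,\bft\in\R^d$ and $J\subset\set{1,\dots,d}$, put
$a_\alpha=\lambda_\alpha s_{j(\alpha)}$,
$b_\alpha=\lambda_\alpha t_{j(\alpha)}$ and
\[
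T_J(\bfs,\bft):=\min_\pi\sum_{\alpha\in J\times\set{1,\dots,m}}
\abs{a_\alpha-b_{\pi(\alpha)}},
\]
where $\pi$ runs through the permutations of $J\times\set{1,\dots,m}$. We omit
the subscript if $J=\set{1,\dots,d}$.

\begin{lemma}\label{lem:signature}
Let $\varepsilon=10^{-7}$ and $m=\lceil K\log d\rceil$ with $K$ sufficiently
large. There are $\lambda_{jk}\in[1/2,1]$, $1\le j\le d$, $1\le k\le m$, such
that $\sum_k\lambda_{jk}$ does not depend on $j$ and
\[
T(\bfs,\bft)\ge\frac\varepsilon{4d}\norm{\bfs-\bft}_1,\qquad\bfs,\bft\in\R^d.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of the numbers.} Put $Q=\lceil dm/\varepsilon\rceil$. The
sum of $m$ independent rv, uniformly distributed on
$\set{1/2+i/(2Q):1\le i\le Q}$, takes at most $mQ$ values. One of these values
has probability at least $1/(mQ)$. Let the rows $(\lambda_{jk})_k$ be
independent, each distributed as these $m$ rv conditioned on that value of the
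sum. An event that depends on $l$ rows then has at most $(mQ)^l$ times its
probability without conditioning.

A \emph{coincidence} consists of a set $I$ of $l\ge1$ rows, numbers
$s_j,t_j\in[-d,d]\cap Q^{-1}\mathbb Z$ for $j\in I$, and, with $n=ml$, a family
of $q=\lceil n/768\rceil$ pairs $(\alpha,\beta)$ of indices in
$I\times\set{1,\dots,m}$. We require that the $2q$ indices are distinct and that
each pair satisfies
\begin{equation}\label{eqn:coincidence}
\abs{s_{j(\alpha)}}\ge1,\qquad\abs{a_\alpha-b_\beta}\le258\,\varepsilon/n.
\end{equation}
Without conditioning, the pairs satisfy \eqref{eqn:coincidence} independently,
each with probability at most $1032\varepsilon/n+1/Q\le1033\varepsilon/n$. The
family can be chosen in at most $\binom nqn^q\le(768en)^q$ ways, and
$768e\cdot1033\varepsilon<1/e$. Summing also over $I$ and over the numbers
$s_j,t_j$, we see that a coincidence exists with probability at most
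\[
\sum_{l\ge1}\bigl(d\,(3dQ)^2\,mQ\,e^{-m/768}\bigr)^l.
\]
This is less than one for all $d\ge2$ if $K$ is large. Fix a realization without
coincidences, and let $\bfs,\bft\in\R^d$ be arbitrary.

\emph{Step 2: Removing rows.} Suppose that an optimal permutation for $T_J$
fixes at least $3m/4$ indices of row $j$. Delete the indices of this row from
their cycles, one at a time. Deleting a fixed point $\alpha$ lowers the cost by
$\abs{a_\alpha-b_\alpha}\ge\abs{s_j-t_j}/2$. By the triangle inequality, any
other deletion raises it by at most $\abs{a_\alpha-b_\alpha}\le\abs{s_j-t_j}$.
Thus
\[
T_{J\setminus\set j}(\bfs,\bft)\le T_J(\bfs,\bft)-\frac m8\abs{s_j-t_j}.
\]
Repeating this, we reach a possibly empty set $J$ with
\[
T(\bfs,\bft)\ge T_J(\bfs,\bft)+\frac m8\sum_{j\notin J}\abs{s_j-t_j}
\]
and an optimal permutation $\pi$ for $T_J$ that moves more than $m/4$ indices in
each row. It remains to prove
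\begin{equation}\label{eqn:remaining}
T_J(\bfs,\bft)\ge\frac\varepsilon{4d}\sum_{j\in J}\abs{s_j-t_j}.
\end{equation}

\emph{Step 3: Choosing a scale.} Put $y_j=\max(\abs{s_j},\abs{t_j})$, $j\in J$.
We may assume that some $y_j$ is positive. Let
$\nu(x)=\abs{\set{j\in J:y_j\ge x}}$. Rescale $\bfs$ and $\bft$ so that
$x^2\nu(x)$, $x>0$, is maximal at $x=1$. Then $\nu(1/4)\le16\nu(1)$, and the
$k$-th largest $y_j$ is at most $\sqrt{d/k}$. In particular,
$\sum_{j\in J}\abs{s_j-t_j}\le4d$. So \eqref{eqn:remaining} follows if
$T_J(\bfs,\bft)>\varepsilon$. Suppose the contrary.

Put $I=\set{j\in J:y_j\ge1/4}$ and $n=m\abs I$. After exchanging $\bfs,\bft$ and
inverting $\pi$ if necessary, at least $\nu(1)/2$ rows in $J$ have
$\abs{s_j}\ge1$. They contain at least $m\nu(1)/8\ge n/128$ indices $\alpha$
with $\pi(\alpha)\ne\alpha$. As the total cost is at most $\varepsilon$, at
least $n/256$ of these satisfy
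$\abs{a_\alpha-b_{\pi(\alpha)}}\le256\varepsilon/n$. For such $\alpha$ we have
$\abs{a_\alpha}\ge1/2$, hence $\abs{b_{\pi(\alpha)}}\ge1/4$ and
$j(\pi(\alpha))\in I$. Each pair $(\alpha,\pi(\alpha))$ meets at most two
others, so we can select $\lceil n/768\rceil$ disjoint pairs.

Finally, round $s_j,t_j$, $j\in I$, away from zero to multiples of $1/Q$. The
rounded numbers lie in $[-d,d]$, and each $a_\alpha$ and $b_\beta$ changes by at
most $1/Q\le\varepsilon/n$. We have found a coincidence, which is a
contradiction.
\end{proof}

The next result completes the proof of \eqref{eqn:main2}.

\begin{theorem}\label{thm:single}
There is a generator $\bfZ$ on $S_d$ with at most $Kd\log d$ values such that
all doubly stochastic matrices $M_1,M_2$ satisfy
\[
d_W(M_1\bfZ,M_2\bfZ)\ge\frac c{d\log d}\norm{M_1-M_2}_1.
\]
\end{theorem}

\begin{proof}
Take the numbers from Lemma \ref{lem:signature}, and let $\bfZ$ equal
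$\bfone+\lambda_{jk}(d\bfe_j-\bfone)\in S_d$ with probability $1/(dm)$ for each
$(j,k)$. Its mean is $\bfone$, as $\sum_k\lambda_{jk}$ does not depend on $j$.
Let $\bfs^{(i)}$ and $\bft^{(i)}$ be the $i$-th rows of $d(M_1-M_0)$ and
$d(M_2-M_0)$. The $i$-th components of $M_1\bfZ$ and $M_2\bfZ$ take the values
$1+\lambda_{jk}s^{(i)}_j$ and $1+\lambda_{jk}t^{(i)}_j$, each with weight
$1/(dm)$. By Birkhoff's theorem, their Wasserstein distance is
$T(\bfs^{(i)},\bft^{(i)})/(dm)$. Every coupling of the two vectors couples their
components, and therefore
\[
d_W(M_1\bfZ,M_2\bfZ)\ge\frac1{dm}\sum_{i=1}^dT\bigl(\bfs^{(i)},\bft^{(i)}\bigr)
\ge\frac\varepsilon{4dm}\norm{M_1-M_2}_1.\qedhere
\]
\end{proof}

Thus a doubly stochastic matrix can be recovered in a Lipschitz continuous way
from its effect on one suitable $D$-norm. No exchangeable generator has this
property, which rules out the symmetric Dirichlet generators of \citet{afz15}.

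We do not know whether the factor $\log d$ in \eqref{eqn:main2} is needed, nor
whether \eqref{eqn:main1} holds with an absolute constant on the left. The
dimension enters \eqref{eqn:main1} only through Lemma \ref{lem:merge}. For
pairs that admit a $\tau$-spread partition with a fixed $\tau$, as in Example
\ref{exam:cube}, the first term in Theorem \ref{thm:afz} is sharp up to a
constant factor.

\end{document}
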